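# Exact Label Efficiency in the Distributed Labeling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a data set is labeled by many uncoordinated teachers, part of their work is spent on reconciling the names they give to the classes. Gilad-Bachrach, Bar-Hillel and Ein-Dor asked for the optimal label efficiency $f^*(\alpha)$, the number of globally consistent labels obtainable per human label, when each teacher labels $\alpha$ times as many instances as there are classes. We determine it exactly for every $\alpha\ge17$. It equals $1/v(1/\alpha)$, where $v$ solves $v(t)=1+\int_{te^{-1/t}}^{t}v(y)\,dy$. A recursive algorithm attains this efficiency for every $\alpha$. The matching bound holds for all adaptive randomized algorithms, and rests on a potential built from spaces of alternating forms. We also show that as $\alpha\to0$ the same algorithm is optimal up to $o(1)$ labels per instance, and that the optimum is $1/\alpha+4/3+o(1)$ labels per instance.

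## 1 Introduction

Large training sets are labeled by many people, each of whom sees a small part of the data. Often these teachers can tell whether two instances belong together but have no common vocabulary for the classes. A volunteer sorting photographs of whales, for example, can group the pictures of each animal, but the name she gives it means nothing to the next volunteer. To obtain consistent labels, some instances must be shown more than once.

Gilad-Bachrach, Bar-Hillel and Ein-Dor (2009) formalized this as the distributed labeling problem. They gave two algorithms for uncoordinated teachers, and bounded the optimal efficiency by $f^*(\alpha)\le\min(1,2\alpha/(1+\alpha))$. This bound is trivial for $\alpha\ge1$, and as $\alpha\to0$ it exceeds the guarantee of their best algorithm by a factor of three. To our knowledge, $f^*(\alpha)$ has not been determined for any $\alpha$.

In this paper we determine it on a half-line. The difficulty is that a teacher's answer leaves its instances dependent on each other, and an algorithm may combine such dependencies in arbitrary ways. An exact bound must assign a price to every state of knowledge, and must lose nothing on the states that an optimal algorithm visits. We obtain such a price from linear algebra.

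### 1.1 Relevant literature

When each teacher sees two instances, the problem is that of learning a partition from same-cluster queries. Liu and Mukherjee (2022) found its exact deterministic complexity. Lutz, de Panafieu, Scott and Stein (2021) showed that for a uniformly random partition, the best algorithms on average are those that keep the graph of negative answers chordal.

Larger queries were studied by Lahouti, Kostina and Hassibi (2021), who analyzed a random contraction scheme and a greedy scheme for triples. Black, Mazumdar and Saha (2025) call them strong subset queries, and determine the order of magnitude of the query complexity and its dependence on the number of rounds. These results do not identify the optimal leading constant, which is what efficiency measures.

Our algorithm combines the two ideas of Gilad-Bachrach et al., contraction and the elimination of classes. Our bounds borrow several classical tools. Exchanging two colors on a connected component is due to Kempe (1879). Vectors in general position in an exterior algebra were brought to extremal combinatorics by Lovász (1977) and Kalai (1985). Lemma 5 follows the Poisson approximation method of Chen (1975), and Lemma 7 estimates unseen classes by singletons, in the spirit of Good (1953).

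### 1.2 The distributed labeling problem

There are $n$ instances with unknown classes $\sigma(x)\in[c]=\{1,\dots,c\}$. An algorithm repeatedly chooses a *batch* of at most $l=\lfloor\alpha c\rfloor$ instances and sends it to a new teacher. It learns the partition of the batch into classes, and pays one label for each instance in the batch. The algorithm may be adaptive and randomized. It must always output the partition of all the instances into classes.

**Definition 1** (Gilad-Bachrach et al., 2009). Let $\mathbf{labels}(\mathbf{alg},\sigma,l)$ be the expected number of labels that $\mathbf{alg}$ uses on $\sigma$. Its *efficiency* is
$$f(\alpha,\mathbf{alg})=\lim_{c\to\infty}\lim_{n\to\infty}\frac{n}{\sup_\sigma\mathbf{labels}(\mathbf{alg},\sigma,l)},$$
and $f^*(\alpha)=\sup_{\mathbf{alg}}f(\alpha,\mathbf{alg})$.

Our lower bounds on efficiency hold with lower limits and our upper bounds with upper limits, so the existence of the limits plays no role.

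### 1.3 Main results

Let $\zeta(t)=te^{-1/t}$, with $\zeta(0)=0$, and let $v$ be the continuous solution of
$$v(t)=1+\int_{\zeta(t)}^{t}v(y)\,dy,\qquad t\ge0.\tag{1}$$
In Section 2 we present the *peeling algorithm*, whose efficiency is at least $1/v(1/\alpha)$ for every $\alpha$. In Section 3 we prove the main result,
$$f^*(\alpha)=\frac1{v(1/\alpha)}\qquad\text{for every }\alpha\ge17 .$$
In Section 4 we show that $1/f^*(\alpha)=1/\alpha+4/3+o(1)$ as $\alpha\to0$, and that the peeling algorithm attains both terms. We do not prove exact optimality at any fixed $\alpha<17$.

## 2 A label-efficient algorithm

Suppose a teacher finds $D$ classes in a batch, and we keep one instance of each, $x_0,\dots,x_{D-1}$. Once $x_0,\dots,x_{j-1}$ have received global names, we know $j$ classes to which $x_j$ does not belong. Since $n$ is large, $x_j$ can be grouped with many other instances that avoid exactly the same classes. This group is a labeling problem with fewer classes.

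The algorithm keeps one representative of each class named so far. To name an instance *directly*, it compares the instance with each representative, and opens a new class if none matches. This costs at most $2c$ labels.

> **Algorithm 1: Peel$(A,E)$**
>
> **input:** a set $A$ of instances, and a set $E$ of named classes that do not occur in $A$
>
> **output:** a name for every instance of $A$
>
> 1. Split $A$ uniformly at random into $\lfloor|A|/l\rfloor$ batches of size $l$ and a remainder. Name the remainder directly.
> 2. Send each batch to a teacher, and keep one instance $x_0,x_1,\dots$ of each class found in it.
> 3. For $j=0,1,\dots$, group the instances $x_j$ of all the batches by the set $E'$ consisting of $E$ and the classes of $x_0,\dots,x_{j-1}$. Call Peel$(A',E')$ on each nonempty group $A'$.
> 4. Pass the name of each kept instance to the instances that its teacher put in the same class.

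The peeling algorithm is the call with all $n$ instances and $E=\emptyset$.

**Theorem 1.** *For every $\alpha>0$, the efficiency of the peeling algorithm is at least $1/v(1/\alpha)$.*

We first collect the properties of $v$ that are used in the paper.

**Lemma 1.** *Equation (1) has a unique continuous solution. It is smooth and satisfies $1\le v(t)\le\min(e^t,\,t+4/3)$. Moreover, $v(0)=v'(0)=v''(0)=1$, and on $[0,1/16]$ we have $0<v''\le v'\le e^t$ and $v'''>0$.*

**Proof.** Equation (1) is a Volterra equation with a bounded nonnegative kernel. Its unique solution is the increasing limit of the iterates starting from $0$. Hence $1\le v\le w$ for every continuous $w\ge0$ with $w(t)\ge1+\int_{\zeta(t)}^tw$. The function $e^t$ satisfies this condition. For $w=t+4/3$ and $\lambda=1/t$, the condition reads
$$h(\lambda)=\lambda+\tfrac13\lambda^2-\tfrac43\lambda(1-e^{-\lambda})-\tfrac12(1-e^{-2\lambda})\ge0 .$$
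Here $h(0)=h'(0)=0$, and $e^\lambda h''=\frac23e^\lambda+2e^{-\lambda}+\frac43\lambda-\frac83\ge0$ because $e^{\pm\lambda}\ge1\pm\lambda$.

Since $\zeta$ is smooth, so is $v$, and
$$\begin{aligned}v'&=v-\zeta'v(\zeta),\\ v''&=v'-\zeta''v(\zeta)-\zeta'^2v'(\zeta),\\ v'''&=v''-\zeta'''v(\zeta)-3\zeta'\zeta''v'(\zeta)-\zeta'^3v''(\zeta).\end{aligned}$$
The derivatives $\zeta',\zeta'',\zeta'''$ equal $(1+\lambda)e^{-\lambda}$, $\lambda^3e^{-\lambda}$ and $\lambda^4(\lambda-3)e^{-\lambda}$. They vanish at $t=0$. For $\lambda\ge16$ they are positive and at most $10^{-5}$, $10^{-3}$ and $0.1$ respectively. As $1\le v\le1.07$ in this range, we get in turn $0.999\le v'\le v$, then $0.99\le v''\le v'$, and then $v'''\ge0.8$. ∎

**Proof of Theorem 1.** Fix $c$ and $l\ge2$. Let $T_s(n)$ be the largest expected cost of a call with $|A|\le n$ and $c-|E|=s$, and let $t_s=\limsup_n T_s(n)/n$. By induction on $s$ we have $T_s(n)\le T_s(n/l)+O(n)$, so $t_s$ is finite.

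As $|A|\to\infty$, the law of a batch approaches that of $l$ independent draws from a distribution on at most $s$ classes. The probability of seeing more than $j$ classes is largest for the uniform distribution. Indeed, given the number of draws that fall in two specified classes, equalizing their probabilities makes it most likely that both are seen. Let $D_s$ be the number of classes seen under the uniform distribution. A call makes a number of recursive calls that is bounded in terms of $c$, so
$$t_s\le1+\frac1l\sum_{j\ge0}\Pr[D_s>j]\,t_{s-j}.\tag{2}$$

The variable $D_s$ has mean $s(1-e^{-l/s})+O(1)$ and variance $O(l)$. Thus, for fixed $\alpha$ and uniformly in $s\le c$,
$$\frac1l\sum_{j\ge0}\Pr[D_s>j]\,v\Big(\frac{s-j}l\Big)=\int_{\zeta(s/l)}^{s/l}v+O(l^{-1/2})=v(s/l)-1+O(l^{-1/2}).$$
For any $\varepsilon>0$ and large $l$, the sequence $(1+\varepsilon)v(s/l)$ therefore satisfies (2) with the inequality reversed. The coefficient of $t_s$ on the right of (2) is $1/l<1$, so induction gives $t_s\le(1+\varepsilon)v(s/l)$. Taking $s=c$ completes the proof. ∎

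## 3 The optimal efficiency

We now show that the peeling algorithm cannot be improved when $\alpha$ is large.

**Theorem 2.** *For every $\alpha\ge17$, $f^*(\alpha)=1/v(1/\alpha)$.*

The proof constructs a potential that starts at about $nv(1/\alpha)$ and ends near zero. A batch of the peeling algorithm lowers it by about one unit per label. Any other batch may gain in some terms, but we show that its expected losses in other terms are at least as large.

### 3.1 Switching classes

This subsection applies to every $\alpha$. It is convenient to take an algorithm that is correct for $c+1$ classes, so that $l=\lfloor\alpha(c+1)\rfloor$, and to run it on independent uniform classes $\sigma(x)\in[c]$. We fix its random bits and bound its average cost from below.

At any time, let $H$ be the graph in which two instances are adjacent if they have shared a batch. For $K\subseteq[c]$, a *$K$-component* is a component of the subgraph of $H$ induced on $\sigma^{-1}(K)$. We say that $K$ *separates* two instances of $\sigma^{-1}(K)$ if they lie in different $K$-components. If $|K|=2$, *switching* a $K$-component means exchanging the two classes on it. This leaves the $J$-components unchanged whenever $J\supseteq K$ or $J\cap K=\emptyset$.

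We view the next batch as a list of *positions*, and allow several positions to hold the same instance. The following notation refers to $H$ before this batch is added.

- $P$ is the set of classes *present* in the batch, and $d=|P|$. The other classes of $[c]$ are *absent*.
- $m_a$ is the number of positions of class $a$, and $m_K=\sum_{a\in K}m_a$.
- $N_i$, for $i\ge1$, is the number of classes with $m_a=i$.
- $k_K$ is the number of $K$-components that meet the batch.
- $\delta_K=m_K-k_K$ is the *defect* of $K$. We call $K$ *clean* if $\delta_K=0$.
- $\Delta_i$ is the sum of $\delta_K$ over the sets $K\subseteq P$ of size $i$.

The defect is monotone in $K$. A position with class in $K$ is *alone in $K$* if no other position lies in its $K$-component. At most $2\delta_K$ of these positions are not alone.

For a pair $K$, switching the $k_K$ components that meet the batch in all possible ways gives a *$K$-orbit* of $2^{k_K}$ labelings. Expectations that concern one batch are conditioned on the earlier answers.

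**Lemma 2.**

*(a) Given the earlier answers, $\sigma$ is uniform on a set of labelings that is closed under switching.*

*(b) Let $K$ be a pair. If $F\ge0$ is constant on $K$-orbits, then*
$$\mathbb E\big[F;\ k_K\ge2,\ |K\cap P|=1\big]\le\mathbb E\Big[\frac F{2^{k_K-1}-1};\ k_K\ge2,\ K\subseteq P\Big].\tag{3}$$

*(c) When the algorithm stops, each class $a$ has at most one $\{a\}$-component.*

**Proof.** In each earlier batch, the instances with classes in $K$ are pairwise adjacent. A switch affects all of them or none, so it preserves the answer. This proves (a). In an orbit with $k_K\ge2$, at most two labelings give all the $m_K$ positions the same class, which proves (b). If (c) failed, moving one $\{a\}$-component to the unused class $c+1$ would preserve all the answers and change the correct output. ∎

### 3.2 The potential

For the rest of Section 3 we have $l\ge17c$, and $O(\cdot)$ hides absolute constants. We write $t_+=\max(t,0)$.

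Let $\kappa_i$ be the total number of $K$-components over all $K\subseteq[c]$ of size $i$. Each $\kappa_i$ on its own gives a bound with a polynomial price for an instance. To match the function $v$ we need a finer family.

For each integer $0\le\tau\le c-3$, fix vectors $p_1,\dots,p_c\in\mathbb R^{c-\tau}$ such that any $c-\tau$ of them are independent. Let $W_\tau$ be the vector space of all families $(\omega_x)$ of alternating bilinear forms on $\mathbb R^{c-\tau}$, one for each instance, such that

- $\omega_x(p_{\sigma(x)},\cdot)=0$ for every $x$;
- $\omega_x=\omega_y$ for adjacent $x,y$ of the same class;
- $\omega_x(p_b,\cdot)+\omega_y(p_a,\cdot)=0$ for adjacent $x,y$ with $\sigma(x)=a\ne b=\sigma(y)$.

These conditions propagate along paths in two ways.

First, attach the linear form $\omega_x(p_b,\cdot)$ to each $x$ of class $a$, and $-\omega_x(p_a,\cdot)$ to each $x$ of class $b$. This form is constant on every $\{a,b\}$-component.

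Second, attach the number $\omega_x(p_b,p_r)$, $\omega_x(p_r,p_a)$ or $\omega_x(p_a,p_b)$ to each $x$ of class $a$, $b$ or $r$ respectively. This number is constant on every $\{a,b,r\}$-component. For $\tau=0$ these numbers are coordinates for the forms, and their constancy is equivalent to the adjacency conditions. Hence $\dim W_0=\kappa_3$.

**Lemma 3.** *Add an edge $xy$ to $H$.*

*(a) If $\sigma(x)=\sigma(y)=a$, and $j$ pairs $\{a,b\}$ separate $x$ and $y$, then $\dim W_\tau$ drops by at most $\binom{(j-\tau)_+}2$.*

*(b) If $\sigma(x)=a\ne b=\sigma(y)$, and $j$ triples $\{a,b,r\}$ separate $x$ and $y$, then $\dim W_\tau$ drops by at most $(j-\tau)_+$.*

**Proof.** Any $c-j$ of the vectors span a subspace of codimension $(j-\tau)_+$.

In (a), the new condition is $\omega_x-\omega_y=0$. On the old space, this form already has $c-j$ of the vectors in its radical: $p_a$, and each $p_b$ for which $\{a,b\}$ does not separate. So it ranges over a space of dimension at most $\binom{(j-\tau)_+}2$.

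In (b), the new condition is that the linear form $\omega_x(p_b,\cdot)+\omega_y(p_a,\cdot)$ vanishes. It already vanishes at $c-j$ of the vectors: $p_a$, $p_b$, and each $p_r$ for which $\{a,b,r\}$ does not separate. ∎

Put $\gamma_0=l^{-2}$ and $\gamma_\tau=l^{-2}\big(v''(\tau/l)-v''((\tau-1)/l)\big)$ for $\tau\ge1$. These weights are positive by Lemma 1. The potential is
$$\Phi=\kappa_1+\frac{\kappa_2}l+\sum_{\tau=0}^{c-3}\gamma_\tau\dim W_\tau .$$
Let $u(t)=v(t)-1-t$. Taylor's formula gives $u(t)=\frac12t^2+\frac12\int_0^t(t-y)^2\,dv''(y)$. So for $0\le j\le c$,
$$\sum_\tau\gamma_\tau\binom{(j-\tau)_+}2=u(j/l)+O(l^{-1}),\qquad\sum_\tau\gamma_\tau(j-\tau)_+=\frac{u'(j/l)}l+O(l^{-2}).\tag{4}$$
Initially $H$ has no edges, so $\kappa_1=n$, $\kappa_2=(c-1)n$ and $\dim W_\tau=n\binom{c-1-\tau}2$. Thus $\Phi=n\big(v(c/l)+O(1/l)\big)$. By Lemma 2(c), the final value of $\Phi$ is bounded independently of $n$.

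### 3.3 The effect of a single teacher

Consider a batch of $m$ instances. We pad it to exactly $l$ positions by repeating one of them. Define $s$, $z$ and $\lambda$, as functions of $d$, by
$$s(1-e^{-l/s})=d,\qquad z=s-d,\qquad\lambda=l/s .$$
Thus $l$ uniform draws from $s$ classes would typically show $d$ of them and miss $z$. Since $\lambda/(1-e^{-\lambda})=l/d\ge17$, we have $\lambda\ge16.99$. Also $z/l=\zeta(s/l)$, so $z$ changes by at most one when $d$ changes by one.

For two positions $x,y$, let $z_{xy}$ be the number of absent classes $r$ such that $\{\sigma(x),\sigma(y),r\}$ separates them. Define
$$L=\sum_{a\in P,\ r\notin P}(k_{\{a,r\}}-1),\qquad Y_1=\sum_{\sigma(x)=\sigma(y)}\frac{2(z_{xy}-z)_+}{m_{\sigma(x)}},\qquad Y_2=\sum_{\sigma(x)\ne\sigma(y)}\frac{(z_{xy}-z)_+}{m_{\sigma(x)}m_{\sigma(y)}},$$
where the last two sums are over unordered pairs of distinct positions. Put $\theta=e^{1/17}$.

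**Lemma 4.** *For every $\sigma$, the batch lowers $\Phi$ by at most*
$$m+\frac1l\Big(L-(l-d)z+(\theta-1)Y_1+\frac{\theta Y_2}l-\Delta_2-\frac{\Delta_3}l\Big)+O(1).$$

**Proof.** The number $\kappa_1$ drops by at most $m-d$. The number $\kappa_2$ drops by exactly
$$(l-d)(d-1)+\binom d2-\Delta_2+L .$$

For the remaining terms, choose an *anchor* position in each present class, and call the anchors $y_1,\dots,y_d$. First join each of the other $l-d$ positions to the anchor of its class. Then add the edges $y_iy_j$, $i<j$, in order of increasing $i$. These edges have the same effect on $\Phi$ as the whole batch.

For an edge $xy$ of the first kind, at most $d-1+z_{xy}$ pairs separate its ends. When $y_iy_j$ is added, $y_1,\dots,y_{i-1}$ are common neighbors of its ends, so at most $d-1-i+z_{y_iy_j}$ triples separate them. We apply Lemma 3 with these numbers.

For $\tau=0$ the resulting bound can be lowered by $\Delta_3$. Indeed, $\dim W_0=\kappa_3$, and the bound allots $m_K-1$ to each triple $K\subseteq P$: one for each of the $m_K-3$ edges of the first kind, and two for the edges between anchors. The true drop for $K$ is $m_K-1-\delta_K$.

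By (4), the last term of $\Phi$ therefore drops by at most
$$\sum_{\text{first kind}}u\Big(\frac{d+z_{xy}}l\Big)+\frac1l\sum_{i<j}u'\Big(\frac{d-i+z_{y_iy_j}}l\Big)-\frac{\Delta_3}{l^2}+O(1).$$
Both $u$ and $u'$ increase on $[0,1/16]$. On $[0,c/l]$ we have $u'\le\theta-1$ and $u''\le\theta$. Replace every $z_{xy}$ by $z$, and average over independent uniform choices of the anchors. The replacement costs at most $(\theta-1)Y_1/l+\theta Y_2/l^2$.

Adding the three parts gives the bracket in the statement divided by $l$, plus
$$m-l+(l-d)\,v(s/l)+\frac1l\sum_{i=1}^d(d-i)\,v'\Big(\frac{s-i}l\Big)+O(1).$$
After replacing the sum by an integral and integrating by parts, this becomes
$$m-l+l\Big(v(s/l)-\int_{z/l}^{s/l}v\Big)+O(1),$$
which equals $m+O(1)$ by (1). ∎

### 3.4 Paying for the gains by the defects

We bound the positive terms of Lemma 4 in three steps. The first concerns the excess of singletons over their Poisson value,
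$$\xi=N_1-\lambda z .$$
Note that $l-N_1=\lambda d-\xi$. We use the smoothed indicator $g(t)=\min(1,t_+/\sqrt l)$, which satisfies $t_+\le tg(t)+\sqrt l$.

**Lemma 5.** $\mathbb E[s\xi_+]\le0.126\,\mathbb E\Delta_2+O(l^{3/2})$.

**Proof.** Let $h_1,h_2,\ldots\in[0,1]$ be weights that depend only on $d$. A *move* is a pair $(x,b)$, where $x$ is a position with $m_{\sigma(x)}\ge2$ and $b\in P$. Put
$$S(h)=\sum_{(x,b)}\big(h_{m_b}-h_{m_{\sigma(x)}-1}\big)=(l-N_1)\sum_{i\ge1}h_iN_i-d\sum_{i\ge1}(i+1)h_iN_{i+1}.$$
Call the move *open* if $a=\sigma(x)$ differs from $b$ and $x$ is alone in $\{a,b\}$. At most $2\Delta_2+l$ moves are not open.

Switching the component of $x$ turns an open move $(x,b)$ into the open move $(x,a)$ of a new labeling. This involution reverses the sign of the summand, preserves $d$, and changes $\xi$ by at most one. There are at most $l^2$ moves. Hence, for any $G\in[0,1]$ that changes by $O(l^{-1/2})$ under open moves, Lemma 2(a) gives
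$$\big|\mathbb E[G\,S(h)]\big|\le2\,\mathbb E\Delta_2+O(l^{3/2}).\tag{5}$$

Now take $h_i=\frac{\lambda^2}{1-e^{-\lambda}}\int_0^1t^ie^{-\lambda t}\,dt$. Then $h_0=\lambda$, and $0\le h_i\le1$ for $i\ge1$. Integration by parts gives $(i+1)h_i=\lambda h_{i+1}+\lambda^2z/d$ for $i\ge0$. Therefore
$$\sum_{i\ge1}(i+1)h_iN_{i+1}=\lambda\sum_{i\ge1}h_iN_i-\lambda\xi,\qquad\text{so}\qquad S(h)=\xi\Big(\lambda d-\sum_{i\ge1}h_iN_i\Big).$$
The last factor is at least $(\lambda-1)d=(\lambda-1)(1-e^{-\lambda})s\ge15.98\,s$. Applying (5) with $G=g(\xi)$ proves the lemma. ∎

**Lemma 6.** $\mathbb E[L-(l-d)z]\le0.793\,\mathbb E\Delta_2+O(l^{3/2})$.

**Proof.** Let $T=\sum_i\frac i{i+1}N_i\le d$. For a pair $K=\{a,b\}\subseteq P$ put
$$q_K=\frac{m_a}{m_a+1}\mathbf 1[m_b=1]+\frac{m_b}{m_b+1}\mathbf 1[m_a=1],$$
so that $\sum_Kq_K\le N_1T$. We claim that
$$\mathbb EL\le\mathbb E[N_1T]+\tfrac23\,\mathbb E\Delta_2.\tag{6}$$

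Consider a $K$-orbit on which $K$ contributes to $L$, and write $k=k_K\ge2$. Its total contribution is $2(k-1)$. Within each $K$-component, all the positions have the same class. It suffices to show that $q_K+\frac23\delta_K$ sums to at least $2(k-1)$ over the $2^k-2$ labelings of the orbit with $K\subseteq P$.

- If $\delta_K=0$, there are $2k$ ways to choose a position and a class in which it is the singleton. Each contributes $(k-1)/k$.
- If $k=2$ and $\delta_K=1$, each of the two labelings contributes $\frac23+\frac23$.
- In all other cases, $\frac23\delta_K(2^k-2)\ge2(k-1)$.

This proves (6).

Next take $h_i=1/(i+1)$. Then $S(h)=d(l-d)-(\lambda d-\xi)T$, which rearranges to
$$N_1T-(l-d)z=\frac Td\,s\xi-\frac zd\,S(h).$$
The ratio $z/d=1/(e^\lambda-1)$ depends only on $d$ and is less than $10^{-7}$. By Lemma 5 and (5), the right side has expectation at most $0.1261\,\mathbb E\Delta_2+O(l^{3/2})$. Together with (6), this gives the result. ∎

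**Lemma 7.** *We have*
$$\mathbb EY_1\le1.64\,\mathbb E\Delta_2+6.4\,\mathbb E\Delta_3/l+O(l^{3/2}),\qquad\mathbb EY_2\le c\,\mathbb EY_1+O(l^2).$$

**Proof.** We begin with $Y_2$. Take positions $x<y$ of classes $a\ne b$ with $z_{xy}>0$. They are separated by $\{a,b\}$. Switch the component of $y$, and mark the quantities of the new labeling by primes. Both positions now have class $a$, and
$$z'_{xy}\ge z_{xy},\qquad|z'-z|\le1,\qquad\frac1{m_am_b}\le\frac2{m_a+m_b}\le\frac2{m_a'} .$$
Given $x$, $y$ and the new labeling, the old labeling is determined by $b$, so there are at most $c$ preimages. The weights $1/(m_am_b)$ sum to $\binom d2$, so the change in $z$ costs $O(l^2)$. This proves the second inequality.

For $a\in P$, let $z_a$ be the number of absent $r$ for which $\{a,r\}$ is clean. For positions $x,y$ of class $a$, the number $z_{xy}$ equals $z_a$ plus the number of absent $r$ for which $\{a,r\}$ is not clean and separates them.

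For one such pair $K=\{a,r\}$, the separated pairs of positions have total weight at most $m_K(1-1/k_K)$ in $Y_1$. For $k\ge2$ and $\delta\ge1$ we have $(k+\delta)(1-1/k)/(2^{k-1}-1)\le\frac32\delta$. By (3),
$$\mathbb EY_1\le\tfrac32\,\mathbb E\Delta_2+\mathbb E\sum_{a\in P}g_a\,(z_a-z)+l^{3/2},\qquad\text{where }g_a=(m_a-1)\,g(z_a-z).\tag{7}$$

To bound the sum, consider the triples $(a,r,x)$ in which $a$ is present, $r$ is absent, $\{a,r\}$ is clean, and $x$ is a position whose class $b$ has $m_b\ge2$. Give each triple the weight $g_a$. The total weight is $\sum_ag_az_a(l-N_1)$. There are three kinds of triples.

1. *$b=a$.* For each clean pair $K=\{a,r\}$ these have weight at most $k_K(k_K-1)$. By (3), their expected total weight is $O(l^2)$.

2. *$b\ne a$, and $x$ is not alone in $\{b,r\}$.* For given $a,r,b$ there are at most $2\delta_{\{b,r\}}\le2\delta_{\{a,b,r\}}$ such positions. Apply (3) to $K=\{a,r\}$ with
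$$F=\mathbf 1[K\text{ is clean}]\,(k_K-1)_+\sum_{b\in P\setminus K}2\delta_{K\cup\{b\}},$$
which is constant on $K$-orbits. We have $k_K-1\le2^{k_K-1}-1$, and each triple of present classes contains three pairs. So the expected total weight is at most $6\,\mathbb E\Delta_3$.

3. *$b\ne a$, and $x$ is alone in $\{b,r\}$.* Switch the component of $x$, obtaining $\sigma'$. Then $x$ becomes a singleton, $b$ stays present, $m_a$ is unchanged, $z_a$ falls by one and $d$ rises by one. So $g_a$ changes by $O(m_a/\sqrt l)$. The map $(\sigma,a,r,x)\mapsto(\sigma',a,b,x)$ is injective. For given $\sigma'$ and $a$, the number of choices of $x$ and $b$ is at most the value of $N_1d$ at $\sigma'$. So the expected total weight is at most $\mathbb E\sum_ag_aN_1d+O(l^{5/2})$.

Since $(z_a-z)(l-N_1)=z_a(l-N_1)-N_1d+s\xi$ and $\sum_ag_a\le l$, we conclude that
$$\mathbb E\Big[(l-N_1)\sum_ag_a\,(z_a-z)\Big]\le6\,\mathbb E\Delta_3+l\,\mathbb E[s\xi_+]+O(l^{5/2}).$$
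The summands on the left are nonnegative, and $l-N_1\ge16l/17$. Substituting into (7) and using Lemma 5 gives the coefficients $\frac32+\frac{17}{16}\cdot0.126<1.64$ and $\frac{17}{16}\cdot6<6.4$. ∎

**Proof of Theorem 2.** We have $\theta-1+\theta c/l\le0.123$. By Lemmas 6 and 7, the bracket in Lemma 4 has expectation at most
$$(0.793+0.123\cdot1.64-1)\,\mathbb E\Delta_2+(0.123\cdot6.4-1)\frac{\mathbb E\Delta_3}l+O(l^{3/2}).$$
Both coefficients are negative. So a batch of $m$ instances lowers $\Phi$ by at most $m+O(\sqrt l)$ in expectation.

For small batches we need a second estimate. Add the edges of Lemma 4 without padding the batch. By Lemma 3, an edge of the first kind lowers $\Phi$ by at most $1+O((m+z_{xy})/l)$, and an edge between anchors by $O(1/l)$. The sum of $z_{xy}$ over the edges of the first kind is at most the sum of $m_K$ over the pairs with $|K\cap P|=1$ and $k_K\ge2$. By (3), its expectation is at most $m^2$. So the expected drop is also at most $m+O(m^2/l)$.

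Since $\min(\sqrt l,\,m^2/l)\le ml^{-1/4}$, every batch lowers $\Phi$ by at most $m(1+O(l^{-1/4}))$ in expectation. Summing over the run, the expected number of labels is at least
$$\big(1-O(l^{-1/4})\big)\,n\,v(c/l)-C,$$
where $C$ does not depend on $n$. Letting $n\to\infty$ and then $c\to\infty$ gives $f^*(\alpha)\le1/v(1/\alpha)$. Theorem 1 gives the reverse inequality. ∎

## 4 Teachers who see few instances

By Theorem 1 and Lemma 1, the peeling algorithm uses at most $1/\alpha+4/3$ labels per instance. We show that neither term can be improved as $\alpha\to0$. The count of two-class components gives the bound $1/\alpha+1$, with a surcharge for certain batches. An entropy argument shows that the surcharge cannot be avoided.

**Theorem 3.** *For $\alpha\le1/e$,*
$$\frac1\alpha+\frac43-\frac3{\ln(1/\alpha)}\ \le\ \frac1{f^*(\alpha)}\ \le\ v(1/\alpha)\ \le\ \frac1\alpha+\frac43 .$$

**Proof.** Only the first inequality remains to be proved. We use the setting of Section 3.1, without padding, and write $O_c(1)$ for terms bounded independently of $n$.

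We may assume that no batch contains two instances of the same $\{a\}$-component, since the algorithm knows they are equivalent and can omit one. A batch of size $m$ then lowers $\kappa_1$ by exactly $j=m-d$. Summing over the batches, $n-c\le\sum j\le n$. Let $\nu=d-N_1\le j$ be the number of classes seen more than once in a batch, and put
$$\Lambda=\mathbb E\sum m,\qquad R=\mathbb E\sum\Big(\frac{N_1\nu}m+2\Big(1-\frac ml\Big)\Big).$$

By (3), the expected drop of $\kappa_2$ in one batch is at most
$$\mathbb E\sum_{K\subseteq P,\ |K|=2,\ k_K\ge2}\Big(k_K-1+\frac{k_K-1}{2^{k_K-1}-1}\Big).$$
Each summand is at most $m_K$, and at most $m_K-\frac13$ if $m_K\ge3$. At least $N_1\nu$ pairs of present classes have $m_K\ge3$. So the expected drop is at most $\mathbb E[md^*]$, where $d^*=d-N_1\nu/(3m)$. As $d^*\ge\frac23$, we have $md^*/l\le d^*-\frac23(1-m/l)$. The total drop of $\kappa_2$ is $(c-1)n-O_c(1)$, and $m=j+d$. Hence
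$$\Lambda\ge n+\frac{(c-1)n}l+\frac R3-O_c(1).\tag{8}$$

We now bound the entropy of an answer. Comparison with the distribution $2^{-(j+\nu+2)}$ shows that the pair $(j,\nu)$ has entropy at most $\mathbb E[2j+2]$. Given this pair, the repeated classes occupy $M=j+\nu\le2j$ positions. The number of possible answers is then at most
$$\binom mM\frac{\nu^M}{\nu!}\le l^{\,j}\,(m/\nu)^\nu e^{3j},$$
with the usual conventions when $\nu=0$. The answers determine the partition, whose entropy is $n\ln c-O_c(1)$. By the chain rule,
$$n\ln(c/l)\le\mathbb E\sum\big(\nu\ln(m/\nu)+2\big)+5n+O_c(1).$$

The quantity $\nu\ln(m/\nu)$ is at most $\nu\ln(1/\alpha)+\alpha m$, and it is also at most $m$. Averaging these two bounds with weights $N_1/m$ and $M/m$ gives
$$\nu\ln(m/\nu)\le\frac{N_1\nu}m\ln(1/\alpha)+\alpha m+2j .$$
Writing $2=2(1-m/l)+2m/l$ and using $\ln(1/\alpha)\ge1$, we obtain
$$n\ln(c/l)\le R\ln(1/\alpha)+(\alpha+2/l)\Lambda+7n+O_c(1).$$
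If $\Lambda>2n/\alpha$, the required bound on $\Lambda$ already holds. Otherwise $R/n\ge1-9/\ln(1/\alpha)-o(1)$ as $n\to\infty$ and then $c\to\infty$. Substituting into (8) completes the proof. ∎

## 5 Conclusions and further research

We have shown that the peeling algorithm is exactly optimal for every $\alpha\ge17$, and optimal up to a vanishing number of labels per instance as $\alpha\to0$. Inequality (8) holds for every $\alpha$, so in the remaining range the algorithm spends at most one third of a label per instance more than necessary.

We conjecture that $f^*(\alpha)=1/v(1/\alpha)$ for all $\alpha$. The constant $17$ has not been optimized, but better constants alone will not settle the conjecture. The weights of our potential are nonnegative only while $v'''\ge0$, and this must eventually fail because $v$ grows linearly. A proof for all $\alpha$ would need a further potential whose price is concave in the number of candidate classes. The entropy used in Section 4 has this property, and combining it with the spaces $W_\tau$ without loss is left open.
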